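\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb}
\usepackage{cite}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newcommand{\x}{\mathsf{x}}
\newcommand{\y}{\mathsf{y}}
\newcommand{\su}{\mathsf{u}}
\newcommand{\sv}{\mathsf{v}}
\newcommand{\sm}{\mathsf{m}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\PFA}{P_{\mathrm{FA}}}
\newcommand{\PMD}{P_{\mathrm{MD}}}
\newcommand{\one}{\mathbf{1}}

\begin{document}

\title{Extremum Encoding Attains the Optimal False-Alarm Exponent for Regular Memoryless Sources\\ With Unknown Delay}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Two sensors are connected by a one-way $k$-bit link. The receiving sensor must decide whether their observations are independent or, after an unknown shift, memoryless with a given joint law. Weiss and Lancho computed the error probabilities of one maximum-index detector for a Gaussian law. We extend their formulas to arbitrary laws, and then optimize over all $k$-bit schemes. Let the law have maximal correlation $\rho\in(0,1)$ and strong data processing constant $s^*$, and let it be regular, as are Gaussian laws, finite-alphabet laws, and finite-valued signals in additive noise. With $2^{\nu k}$ samples, $\nu>0$, and $2^{\delta k}$ possible delays, the optimal false-alarm exponent is $\max\{\rho^2+m,\,s^*(1+m)\}-\delta$, where $m=\min\{\delta,\nu\}$. Below this value, extremum encoders make the misdetection probability vanish. Above it, no scheme is asymptotically better than guessing. For delay windows that are wide enough but shorter than the block, we also find the optimal misdetection exponent and, under a moment condition, the limit of the optimal receiver operating characteristic.
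\end{abstract}

\section{Introduction}
A sensor network often has to establish that two nodes are observing the same source before it can locate or track that source. Samples are cheap in such networks, but communication is expensive, and the propagation delay between the nodes is unknown. The observations are also frequently far from Gaussian: they may be modulated symbols in noise, quantized readings, or records of rare events.

Weiss and Lancho~\cite{WL} studied this task for a Gaussian signal in Gaussian noise. In their maximum-index-based detector (MID), which builds on extremum encoding for estimation~\cite{HS,WKW}, one sensor reports where its largest sample occurred and the other looks for a peak nearby. Their main results are formulas for the false-alarm (FA) and misdetection (MD) probabilities of this detector. They also pose the Neyman--Pearson problem over all $k$-bit schemes, without solving it. A continuous-time sequel~\cite{W} likewise treats Gaussian signals and has no converse.

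More is known when the delay is given. For finite alphabets, the optimal FA exponent at a positive rate is due to Ahlswede and Csisz\'ar~\cite{AC}, and its slope at rate zero is the strong data processing constant $s^*$~\cite{AGKN}. For $k$ bits and unlimited samples, Sahasranand and Tyagi~\cite{ST18,ST21} gave correlation-based tests and hypercontractive converses, which are tight in the Stein regime for Gaussian and binary symmetric sources. Kochman and Wang~\cite{KW} combined the maximum index with binning for Gaussian sources. For all these sources $s^*$ equals the squared maximal correlation $\rho^2$. In general $s^*$ is larger, but the additional gain comes from a few atypical samples, which a decoder that does not know the delay must first find.

This leads to our question: \emph{What is the best that any $k$-bit scheme can do for a general source when the delay is unknown?} We introduce a family of extremum-based schemes that contains the MID, and extend the formulas of~\cite{WL} to arbitrary laws. We then prove a nonasymptotic converse for all schemes. Together, the schemes and the converse determine the optimal FA exponent for every regular law with $0<\rho<1$ (regularity is defined in Section~\ref{sec:opt}) when the blocklength is exponential in $k$. As the delay window widens, the exponent falls from $s^*$ with slope $-(1-s^*)$ until it reaches $\rho^2$. It then stays at $\rho^2$ for as long as the window fits in the block. Once the window exceeds the block, the slope is $-1$.

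\section{Problem Formulation}
Let $P$ be the law of a pair $(\x,\y)$ with values in standard Borel spaces, and let $P_\x,P_\y$ be its marginals. The encoder (Sensor~1) observes $\{\x[n]\}_{n=0}^{N-1}$ and sends one of $2^k$ messages. The decoder (Sensor~2) sees the message and $\{\y[n]\}_{n\in\mathbb Z}$, and chooses between
\begin{align}
\cH_0:&\quad \{\x[n]\}\text{ and }\{\y[n]\}\text{ are independent iid sequences},\\
\cH_1:&\quad (\x[n],\y[n+d])\overset{\text{iid}}{\sim}P\quad\text{for some }d\in\cD\triangleq\{-d_m,\dots,d_m\},
\end{align}
where iid means independent and identically distributed. The number of possible delays is $\Delta\triangleq2d_m+1$. Both sensors know $P$ and may randomize privately.

The law of $(\x[n],\y[n])$ under $\cH_0$ is only known to lie in a class of product laws that contains $P_\x\otimes P_\y$. Our results hold for every such class, because our schemes control the FA probability under all product laws and our converse uses only $P_\x\otimes P_\y$. For a level $\alpha\in(0,1)$, the quantity of interest is
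\begin{equation}\label{eq:NP}
\PMD^*\triangleq\inf\Big\{\max_{d\in\cD}\PMD(d)\;:\;\PFA\le\alpha\text{ under every null law in the class}\Big\},
\end{equation}
where the infimum is over all encoders and decoders, and $\PMD(d)$ is the probability of deciding $\cH_0$ when the delay is $d$.

In the model of~\cite{WL}, $\x=\mathsf s+\mathsf z_1$ and $\y=\mathsf s+\mathsf z_2$ for independent centered Gaussians of variances $\sigma_{\mathsf s}^2,\sigma_1^2,\sigma_2^2$. The noise variances are unknown there, so the null class does contain $P_\x\otimes P_\y$.

We write $\phi$, $\Phi$ and $Q=1-\Phi$ for the standard Gaussian density, distribution function and tail. Relative entropy $D(\cdot\|\cdot)$ and binary entropy $h(\cdot)$ are in nats. In asymptotic statements, $P$ is fixed, $k\to\infty$, $\limsup\alpha<1$, and
\begin{equation}\label{eq:regime}
\frac{\log_2N}{k}\to\nu\in(0,\infty],\qquad\frac{\log_2\Delta}{k}\to\delta\in[0,\infty),\qquad\frac{\log_2(1/\alpha)}{k}\to a\in[0,\infty).
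\end{equation}
The blocklength $N=2^k$ of~\cite{WL} corresponds to $\nu=1$.

\section{Main Results}
We first define the scheme and state the optimal performance. We then analyze the scheme, prove the converse, and combine the two.

\subsection{Proposed Joint Compression and Detection Scheme}
The scheme differs from the MID in two ways. It maximizes sums of scores instead of single samples, and it transmits only part of the maximizing index.

\paragraph*{Scheme definition}
Fix positive integers $R,M,L,B$ with $M^R\le2^k$, real score functions $f$ and $g$, a finite lag set $\cL\subset\mathbb Z$, and a threshold $\tau$. Fix also sets $\cC_{i,m}$ of $L$ integers each, for $1\le i\le R$ and $0\le m<M$, whose translates $\cC_{i,m}+b$, $0\le b<B$, are pairwise disjoint subsets of $\{0,\dots,N-1\}$. Put
\begin{equation}
\su_{i,m}[b]\triangleq\sum_{n\in\cC_{i,m}}f(\x[n+b]),\qquad\sv_{i,m}[\ell]\triangleq\sum_{n\in\cC_{i,m}}g(\y[n+\ell]).
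\end{equation}
\begin{enumerate}
\item \textbf{Encoder (Sensor~1):} Find $(\sm_1,\dots,\sm_R,\mathsf b)$ that maximizes $\sum_i\su_{i,m_i}[b]$, breaking ties uniformly at random. Send $(\sm_1,\dots,\sm_R)$ and discard the offset $\mathsf b$.
\item \textbf{Decoder (Sensor~2):} Compute $\mathsf t\triangleq\max_{\ell\in\cL}\sum_i\sv_{i,\sm_i}[\ell]$.
\item \textbf{Decision rule:} The \emph{plain} rule decides $\cH_1$ if and only if $\mathsf t\ge\tau$. For bounded $g$ and a parameter $\theta>0$, the \emph{guarded} rule requires in addition that
\begin{equation}\label{eq:guard}
\frac1N\sum_{n=0}^{N-1}e^{\theta g(\y[n])}\le\Psi+\frac{k\Omega}{\sqrt N},\qquad\Psi\triangleq\E_P\,e^{\theta g(\y)},\quad\Omega\triangleq\sup e^{\theta g}-\inf e^{\theta g}.
\end{equation}
\end{enumerate}
The guard protects against the unknown null marginals. We use two designs.
\begin{itemize}
\item \emph{Comb design:} $\cC_{i,m}=\{((i-1)L+l)\Lambda+mB:0\le l<L\}$ with spacing $\Lambda\ge MB$, and $\cL=\{-d_m,\dots,B-1+d_m\}$.
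\item \emph{Block design:} $B=1$, the $\cC_{i,m}$ are intervals, and $\cL$ consists of the multiples of $\lceil L/k^6\rceil$ in $\cD$.
\end{itemize}
The MID is the plain comb design with $R=L=B=1$, $M=N=2^k$, and identity scores. Discarding part of the index is a form of binning, as in~\cite{KW}. Block sums were used in~\cite{HS} to reduce non-Gaussian correlation estimation to the Gaussian case.

\subsection{The Optimal Performance and Its Relation to the Known-Delay Setting}\label{sec:opt}
Three constants of $P$ enter the result. The maximal correlation $\rho$ is the supremum of $\E[f(\x)g(\y)]$ over scores of mean zero and variance one. \emph{We assume throughout that $0<\rho<1$.} The strong data processing constant is
\begin{equation}
s^*\triangleq\sup\left\{\frac{D(\tilde P_\y\|P_\y)}{D(\tilde P_\x\|P_\x)}\;:\;\tilde P=\tilde P_\x P_{\y|\x},\ \ 0<D(\tilde P_\x\|P_\x)<\infty\right\}.
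\end{equation}
It is positive because $\x$ and $\y$ are dependent. Finally, call $(\lambda,\mu)\in(0,1)^2$ with $\lambda+\mu\ge1$ \emph{admissible} if
\begin{equation}\label{eq:hc}
\E\big[F(\x)^\lambda G(\y)^\mu\big]\le(\E F)^\lambda(\E G)^\mu\quad\text{for all }F,G\ge0,
\end{equation}
and let $\bar s$ be the infimum of $(1-\lambda)/\mu$ over admissible pairs. By H\"older's inequality, $\bar s\le1$. We call $P$ \emph{regular} if $\bar s=s^*$.

We recall some standard facts about the hypercontractive inequality~\eqref{eq:hc}. Applied to one coordinate at a time, it extends to functions of several iid pairs. A second-order expansion around $F=G=1$ shows that it implies
\begin{equation}\label{eq:nelson}
(1-\lambda)(1-\mu)\ge\rho^2\lambda\mu,
\end{equation}
so $\bar s\ge\rho^2$. For a Gaussian pair, \eqref{eq:nelson} is also sufficient, by Nelson's theorem~\cite{Nelson}. By Jensen's inequality, lowering $\lambda$ towards $1-\mu$ preserves admissibility. Hence every admissible pair is a limit of \emph{strict} pairs, meaning admissible pairs for which~\eqref{eq:nelson} is strict.

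\begin{theorem}[Optimal performance]\label{thm}
Let $0<\rho<1$, assume~\eqref{eq:regime}, and define
\begin{equation}\label{eq:E}
\cE(s)\triangleq\max\big\{\rho^2+\min\{\delta,\nu\},\ s\,(1+\min\{\delta,\nu\})\big\}-\delta,\qquad w_k\triangleq\frac{\rho\sqrt{2k\ln2}-Q^{-1}(\alpha)}{\sqrt{1-\rho^2}}.
\end{equation}
\begin{enumerate}
\item If $a<\cE(s^*)$, then $\PMD^*\to0$ exponentially in $k$. If $a>\cE(\bar s)$, then $\PMD^*=1-\alpha-o(1)$. For regular $P$, the exact threshold for the FA exponent is therefore $\cE(s^*)$.
\item Suppose that $\delta<\nu$, that $\rho^2+\delta>\bar s(1+\delta)$, and that $\rho$ is attained by scores with finite fourth moments. Then
\begin{equation}\label{eq:roc}
\PMD^*=Q(w_k)+o(1).
\end{equation}
\item Suppose that $\delta\le\nu$, that $a<\rho^2$, and that $\mu(a+\delta)-(1-\lambda)(1+\delta)>(\rho-\sqrt a)^2/(1-\rho^2)$ for some admissible pair. Then
\begin{equation}\label{eq:mdexp}
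-\frac1k\log_2\PMD^*\to\frac{(\rho-\sqrt a)^2}{1-\rho^2}.
\end{equation}
\end{enumerate}
Guarded comb or block designs achieve the decay in part~1 and the limits in parts~2 and~3.
\end{theorem}

If $\bar s<1$, some admissible pair has $\lambda+\mu>1$. The last hypothesis of part~3 then holds for all $a\in[0,\rho^2)$, and in particular for a fixed level $\alpha$, once $\delta$ exceeds a constant that depends only on $P$.

To interpret~\eqref{eq:E}, take $P$ regular and $\delta\le\nu$. For $\delta=0$ we recover the known-delay exponent $s^*$. Running a known-delay test at every lag guarantees $s^*-\delta$. The comb design does better. Since the decoder has to search $\Delta$ lags anyway, the encoder can choose among about $\Delta$ offsets without reporting its choice, which gives $s^*(1+\delta)-\delta$. The block design avoids the search by summing over intervals longer than the delay. Such sums are nearly Gaussian, and the exponent is $\rho^2$. The converse shows that no scheme has a larger FA exponent than the better of these two.

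The next lemma supplies regular laws. For finite alphabets it is due to Ahlswede and G\'acs~\cite{AG}. The proof uses the entropic form of~\eqref{eq:hc}; see~\cite{CCE}.

\begin{lemma}[Regular laws]\label{lem:reg}
We always have $s^*\le\bar s$. Equality holds if $P$ is bivariate Gaussian or has a bounded density with respect to $P_\x\otimes P_\y$. The latter case includes finite alphabets, and all pairs that are conditionally independent given a finite-valued signal $\mathsf s$.
\end{lemma}
\begin{IEEEproof}
Take $F=d\tilde P_\x/dP_\x$ and $G=d\tilde P_\y/dP_\y$ in~\eqref{eq:hc}. By Jensen's inequality,
\[
1\ge\E_{\tilde P}[F^{\lambda-1}G^\mu]\ge\exp\big\{\mu D(\tilde P_\y\|P_\y)-(1-\lambda)D(\tilde P_\x\|P_\x)\big\},
\]
so $s^*\le\bar s$. For Gaussian $P$, a mean shift gives $s^*\ge\rho^2$, and equality in~\eqref{eq:nelson} with $\mu\to0$ gives $\bar s\le\rho^2$.

Now let the density be at most $C$. We may assume that $s^*<1$, and that $F,G$ in~\eqref{eq:hc} are bounded and bounded away from zero. Let $P'\propto F^\lambda G^\mu P$ and $\tilde P=P'_\x P_{\y|\x}$, so that $v\triangleq d\tilde P_\y/dP_\y\le C$. Write $D_\x=D(P'_\x\|P_\x)$, $D_\y=D(P'_\y\|P_\y)$ and $D_0=D(P'_\y\|\tilde P_\y)$. The chain rule and data processing give $D(P'\|P)\ge D_\x+D_0$. For $0<t\le1$, the Donsker--Varadhan inequality gives
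\[
D_\y=D_0+\E_{P'}\ln v\le(1+1/t)D_0+t^{-1}\ln\E\,v^{1+t}.
\]
Moreover, $\ln\E\,v^{1+t}\le\E[v^{1+t}-v]\le t\,\E[v\ln v]+\tfrac12Ct^2\,\E[v\ln^2v]$, and the ratio of $v\ln^2v$ to $v\ln v-v+1$ is bounded on $[0,C]$. Hence $D_\y\le(1+1/t)D_0+(1+C't)s^*D_\x$, where $C'$ depends only on $C$. Choose $\mu=t/(1+t)$ and $\lambda=1-\mu(1+C't)s^*$, with $t$ small. Then $D(P'\|P)\ge\lambda D_\x+\mu D_\y$, and so
\[
\ln\E[F^\lambda G^\mu]=\E_{P'}[\lambda\ln F+\mu\ln G]-D(P'\|P)\le\lambda\ln\E F+\mu\ln\E G.
\]
Letting $t\to0$ gives $\bar s\le s^*$. For the last claim, the density is at most $1/\min_s\Prob(\mathsf s=s)$; for finite alphabets take $\mathsf s=\x$.
\end{IEEEproof}

\subsection{Nonasymptotic Performance Analysis}
We begin with exact formulas. Let $(\su,\sv)$ be the sum of $L$ independent copies of $(f(\x),g(\y))$. Let $\mathsf w$ be the randomized rank of $\su$: given $\su=u$, it is uniform between $\Prob(\su<u)$ and $\Prob(\su\le u)$, independently of $\sv$. Thus $\mathsf w$ is uniform on $(0,1)$, and $H(w)\triangleq\Prob(\mathsf w\le w,\ \sv<\tau)$, computed under $P$, is Lipschitz.

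\begin{proposition}[Exact FA and MD probabilities]\label{prop:exact}
Consider the plain comb design with $R=1$ and $\Lambda\ge MB+2d_m$. If $H_0$ is the probability of $\{\sv<\tau\}$ under a given null law, then $\PFA=1-H_0^{B+2d_m}$. For every $P$ and $d\in\cD$,
\begin{equation}\label{eq:exact}
\PMD(d)=B\sum_{m=0}^{M-1}H(1)^{B+2d_m-n_m}\int_0^1H'(w)\,H(w)^{n_m-1}\,w^{MB-n_m}\,\mathrm dw,
\end{equation}
where $n_m\triangleq B+\min\{d_m+d,\,mB\}+\min\{d_m-d,\,(M-1-m)B\}$.
\end{proposition}
\begin{IEEEproof}
Under $\cH_0$ and given the message, the decoder examines $B+2d_m$ independent copies of $\sv$. This gives $\PFA$.

Under $\cH_1$, attach to each position $j$ the pair $\sum_{l<L}\big(f(\x[j+l\Lambda]),g(\y[j+d+l\Lambda])\big)$. The encoder uses the positions $0,\dots,MB-1$. On message $m$, the decoder uses the positions $mB+\cL-d$, of which $n_m$ are also used by the encoder. All these positions lie among $MB+2d_m\le\Lambda$ consecutive integers, so the pairs are iid copies of $(\su,\sv)$. The encoder in effect selects the largest randomized rank.

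Suppose that the winner is one of the $B$ positions of message $m$, with rank $w$, and that a miss occurs. The winner contributes $H'(w)\,\mathrm dw$, and each of the other $n_m-1$ shared positions contributes $H(w)$. Each position used only by the encoder contributes $w$, and each position used only by the decoder contributes $H(1)$. Multiplying and summing gives~\eqref{eq:exact}.
\end{IEEEproof}

For the MID and Gaussian $P$, this recovers \cite[Props.~1 and~2]{WL}, with one correction. The count $M_{\mathrm{in}}(m)$ used there equals our $n_m-1$ at $d=0$. For $d\ne0$ the decoder's window is not centered on the aligned sample, and the count changes near the ends of the block.

\begin{proposition}[FA probability with unknown marginals]\label{prop:guard}
Under every product null law, the guarded rule satisfies
\begin{equation}
\PFA\le\max\Big\{e^{-2k^2},\ |\cL|\,e^{-\theta\tau}\big(\Psi+2k\Omega/\sqrt N\big)^{RL}\Big\}.
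\end{equation}
Under $\cH_1$, condition~\eqref{eq:guard} fails with probability at most $e^{-2k^2}$.
\end{proposition}
\begin{IEEEproof}
The second claim is Hoeffding's inequality. If the null mean of $e^{\theta g(\y)}$ exceeds $\Psi+2k\Omega/\sqrt N$, the same inequality shows that~\eqref{eq:guard} holds with probability at most $e^{-2k^2}$. Otherwise, condition on the message, apply the Chernoff bound to the $RL$ independent terms at each lag, and sum over $\cL$.
\end{IEEEproof}

\subsection{Asymptotic Performance of the Two Designs}
\begin{proposition}[Comb design]\label{prop:comb}
If $a<s^*(1+\min\{\delta,\nu\})-\delta$, then a guarded comb design has $\PFA\le\alpha$ for large $k$, and $\max_d\PMD(d)$ decays exponentially in $k$.
\end{proposition}
\begin{IEEEproof}
Consider bounded scores with $\E e^{f(\x)}=\E e^{g(\y)}=1$, and put $\tilde P=e^{f(\x)}P$, $I=\E_{\tilde P}f$ and $J=\E_{\tilde P}g$. We can have $I>0$ and $J/I$ arbitrarily close to $s^*$. Indeed, take a nearly optimal $\tilde P_\x$, choose a bounded $g$ by the Donsker--Varadhan formula, and then clip $d\tilde P_\x/dP_\x$ to $[1/n,n]$ and renormalize. Both expectations converge as $n\to\infty$, by dominated convergence.

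We may therefore fix $f$, $g$, $\epsilon>0$, $R$, and $\chi\in(0,\nu-1/R)$ close to $\min\{\delta,\nu\}$, such that
\begin{equation}\label{eq:choice}
a<\frac{J-\epsilon}{I}(1+\chi)-\max\{\chi,\delta\}.
\end{equation}
Set $M=\lfloor2^{k/R}\rfloor$, $B=\lfloor2^{\chi k}\rfloor$, $\Lambda=MB$ and $K=\ln(M^RB)$. Let $L$ be the largest integer with $R(LI+L^{2/3})\le K-\sqrt k$. Then $RLI=K-O(k^{2/3})$, and $RL\Lambda\le N$ for large $k$. Take $\theta=1$ and $\tau=RL(J-\epsilon)$. Proposition~\ref{prop:guard} and~\eqref{eq:choice} give $\PFA\le2(B+2d_m)e^{-\tau}\le\alpha$ for large $k$.

Under $\cH_1$, put $u_0=LI-L^{2/3}$. A change of measure and Chebyshev's inequality give, for large $k$,
\[
\pi_0\triangleq\Prob(\su\ge u_0)=\E_{\tilde P}\big[e^{-\su}\one_{\{\su\ge u_0\}}\big]\ge\tfrac12e^{-LI-L^{2/3}}.
\]
For a fixed offset $b$, the event that every $i$ has some $m$ with $\su_{i,m}[b]\ge u_0$ has probability at least $(\frac12\min\{1,M\pi_0\})^R$. These events are independent across $b$. Since $B\ge e^{\sqrt k}$ and $B(M\pi_0)^R\ge2^{-R}e^{\sqrt k}$, the encoder's maximum is below $Ru_0$ with probability at most $\exp(-4^{-R}e^{\sqrt k})$.

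Note that $b+d\in\cL$ for every offset $b$. So if the maximum is at least $Ru_0$ and $\mathsf t<\tau$, then one of the $e^K$ candidates $(m_1,\dots,m_R,b)$ satisfies both $\sum_i\su_{i,m_i}[b]\ge Ru_0$ and $\sum_i\sv_{i,m_i}[b+d]<\tau$. Change measure to $\tilde P$ on the $RL$ pairs of this candidate. Under $\tilde P$, the second event has probability at most $e^{-ck}$ for some $c>0$, by Hoeffding's inequality. The union bound thus gives $e^{K-Ru_0-ck}=e^{-ck+O(k^{2/3})}$. The guard adds at most $e^{-2k^2}$.
\end{IEEEproof}

For the block design we use scores of mean zero and variance one under $P$ that are bounded by $k$, and we write $\varrho=\E[f(\x)g(\y)]\le\rho$. Truncating and restandardizing nearly optimal scores gives $\varrho\to\rho$. If $\rho$ is attained by scores with finite fourth moments, truncation at $k/3$ changes them by $O(1/k)$ in $L^2$, and so gives $\varrho=\rho-O(1/k)$.

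\begin{proposition}[Block design]\label{prop:block}
Use such scores, with $\varrho\to\rho$. Fix $R$ and $\chi\in(0,\nu-1/R)$, and set $M=\lfloor2^{k/R}\rfloor$, $L=\lfloor2^{\chi k}\rfloor$, $z=\sqrt{2\ln(2|\cL|/\alpha)}$, $\tau=z\sqrt{RL}$ and $\theta=z/\sqrt{RL}$. For large $k$, the guarded block design has $\PFA\le\alpha$ and
\begin{equation}\label{eq:block}
\max_d\PMD(d)\le(1+o(1))\,Q\!\left(\frac{\varrho\sqrt{2k\ln2}-z-o(1)}{\sqrt{1-\varrho^2}}\right)+e^{-k^2/5}.
\end{equation}
\end{proposition}
\begin{IEEEproof}
For large $k$ we have $RML\le N$, $z=O(\sqrt k)$, $\Psi\le1+\theta^2/2+\theta^3k^3$ and $\Omega\le3\theta k$. Since $L$ and $M$ grow exponentially, $RL(\theta^3k^3+6\theta k^2/\sqrt N)\to0$. Proposition~\ref{prop:guard} then gives $\PFA\le|\cL|e^{-z^2/2+o(1)}\le\alpha$.

Under $\cH_1$ we first exclude three rare events.

\emph{Lag mismatch.} Choose $\ell\in\cL$ with $|\ell-d|\le L/k^6$. For fixed $m_1,\dots,m_R$, the difference $\sum_i(\sv_{i,m_i}[\ell]-\sv_{i,m_i}[d])$ is a sum of at most $2RL/k^6$ independent centered terms bounded by $k$. By Hoeffding's inequality, its modulus is at most $\sqrt{RL}/k$ for all messages, except with probability $2^{k+1}e^{-k^2/4}$.

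\emph{Gaussian approximation.} We use Zaitsev's theorem~\cite{Zaitsev} in its coupling form. For every $t>0$, a sum of independent centered vectors in $\mathbb R^2$ of norm at most $b_0$ can be coupled with a centered Gaussian vector of the same covariance so that their distance exceeds $t$ with probability at most $c_1e^{-c_2t/b_0}$. Here $c_1,c_2>0$ are absolute constants. Apply this independently to the $RM$ pairs $(\su_{i,m}[0],\sv_{i,m}[d])$, with $t=\sqrt L/k$. Except with doubly exponentially small probability, each pair divided by $\sqrt L$ is within $1/k$ of
\[
\big(U_{i,m},\ \varrho U_{i,m}+\sqrt{1-\varrho^2}\,Z_{i,m}\big),
\]
where all the $U_{i,m}$ and $Z_{i,m}$ are independent standard Gaussians.

\emph{Small maxima.} Let $U_i^*=\max_mU_{i,m}$. Since $MQ(\sqrt{2\ln M}-k^{-1/4})\ge e^{ck^{1/4}}$ for some $c>0$, all the $U_i^*$ exceed $\sqrt{2\ln M}-k^{-1/4}$, except with probability $R\exp(-e^{ck^{1/4}})$.

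These events and a failure of the guard have total probability at most $e^{-k^2/5}$. Outside them, $\sm_i$ belongs to $S_i\triangleq\{m:U_{i,m}\ge U_i^*-2/k\}$, because for $B=1$ the encoder maximizes separately for each $i$. Consequently,
\[
\frac{\mathsf t}{\sqrt{RL}}\ge\varrho\sqrt{2k\ln2}+\sqrt{\frac{1-\varrho^2}{R}}\sum_iZ_{i,\sm_i}-o(1),
\]
with a deterministic $o(1)$. Condition on all the $U_{i,m}$ and take a union bound over $S_1\times\dots\times S_R$. This gives~\eqref{eq:block} with prefactor $(\E|S_1|)^R$. Finally,
\[
\E|S_1|=M\int\phi(u-2/k)\,\Phi(u)^{M-1}\,\mathrm du\le\E e^{2U_1^*/k}\le\big(\E e^{\sqrt kU_1^*}\big)^{2k^{-3/2}}\le\big(Me^{k/2}\big)^{2k^{-3/2}},
\]
which tends to $1$.
\end{IEEEproof}

\subsection{A Nonasymptotic Converse}
Fix a strict pair $(\lambda,\mu)$ and $r\in(\rho,1)$ with $r^2\lambda\mu\le(1-\lambda)(1-\mu)$. Let $(U,V)$ be standard Gaussians with correlation $r$ and joint density $\phi_2$, and put
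\[
\Gamma(p,q)\triangleq\Prob\big(U\le\Phi^{-1}(p),\ V\le\Phi^{-1}(q)\big).
\]
Direct differentiation gives, at the point $(\Phi(w_1),\Phi(w_2))$,
\begin{equation}\label{eq:deriv}
\partial_i^2\Gamma=-\frac{r\,\phi_2(w_1,w_2)}{\phi(w_i)^2},\qquad\partial_1\partial_2\Gamma=\frac{\phi_2(w_1,w_2)}{\phi(w_1)\phi(w_2)}.
\end{equation}
In each argument, $\Gamma$ is concave, nondecreasing and $1$-Lipschitz, and $\Gamma(p,q)\ge pq$. By Nelson's theorem, any two intervals $I_1,I_2$ satisfy
\begin{equation}\label{eq:rect}
\Prob(U\in I_1,\ V\in I_2)\le\Prob(U\in I_1)^\lambda\,\Prob(V\in I_2)^\mu.
\end{equation}

We will show that, on average over the delay, every source obeys Borell's Gaussian inequality~\cite{Borell} up to an error of order $\Delta^{1-\lambda-\mu}$. Mossel~\cite{Mossel} proved Gaussian bounds in terms of the maximal correlation for functions with no common influential coordinate. Induction on the function $\Gamma$ is the method of De, Mossel and Neeman~\cite{DMN}, following~\cite{MN}. The error term in \cite[Thm.~3.4]{DMN} is a sum of one term for each function, with a constant that is polynomial in the inverse of the truncation level. Here the probabilities are exponentially small. We need a product of two terms, with the exponents $\lambda,\mu$ and a polylogarithmic constant, and the next lemma provides it.

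For $T\ge1$, set $\gamma=(r-\rho)/20$, $\eta=\gamma(1-r)/T$ and $\kappa=\gamma\eta$.

\begin{lemma}[One sample]\label{lem:one}
If $F(\x)$ and $G(\y)$ take values in $[\Phi(-T),\Phi(T)]$, then
\begin{equation}
\E\,\Gamma(F,G)\le\Gamma(\E F,\E G)+27\kappa^{-2}\big(h(\E F)-\E h(F)\big)^\lambda\big(h(\E G)-\E h(G)\big)^\mu.
\end{equation}
\end{lemma}
\begin{IEEEproof}
Write $\E F=p=\Phi(t_1)$ and $F=p+\xi=\Phi(t_1+u)$. Likewise, write $\E G=q=\Phi(t_2)$ and $G=q+\zeta=\Phi(t_2+v)$. On $[-T,T]^2$, the partial derivatives of $\ln\phi$ and $\ln\phi_2$ are at most $T/(1-r)$ in modulus. So moving one coordinate by at most $\eta$ changes $\phi$ and $\phi_2$ by a factor of at most $e^\gamma$. We use this fact, and $\gamma\le1/20$, repeatedly.

By~\eqref{eq:deriv} and Taylor's formula in each variable,
\[
\Gamma(F,G)=\Gamma(p,q)+\xi\,\partial_1\Gamma(p,q)+\zeta\,\partial_2\Gamma(p,q)-A_1-A_2+C,
\]
where
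\[
A_1=r\int_{t_1}^{t_1+u}\frac{\Phi(t_1+u)-\Phi(w)}{\phi(w)}\,\phi_2(w,t_2)\,\mathrm dw\ge0,\qquad C=\int_{t_1}^{t_1+u}\!\int_{t_2}^{t_2+v}\phi_2,
\]
and $A_2$ is defined symmetrically. The linear terms have mean zero, so it remains to bound $\E[C-A_1-A_2]$. Put $c=\phi_2(t_1,t_2)$ and
\[
\hat\xi=\frac{\xi\,\one_{\{|u|\le\eta\}}}{\phi(t_1)},\qquad\hat\zeta=\frac{\zeta\,\one_{\{|v|\le\eta\}}}{\phi(t_2)},\qquad\xi_*=|\xi|\one_{\{|u|>\kappa\}},\qquad\zeta_*=|\zeta|\one_{\{|v|>\kappa\}}.
\]

\emph{Lower bounds on $A_1$.} From~\eqref{eq:deriv},
\begin{equation}\label{eq:Asmall}
A_1\ge\tfrac12re^{-3\gamma}c\,\hat\xi^2.
\end{equation}
Suppose that $|u|>\eta$, and let $W=|\int_{t_1}^{t_1+u}\phi_2(w,t_2)\,\mathrm dw|$. Remove from the range of integration the segment of length $\eta/2$ next to $t_1+u$. Its contribution to $W$ is at most $e^\gamma$ times that of the adjacent segment of the same length, so the rest contributes at least $W/(1+e^\gamma)$. On the rest, the fraction in $A_1$ has modulus at least $e^{-\gamma}\eta/2$. Hence
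\begin{equation}\label{eq:Abig}
A_1\ge\frac{r\eta W}{2e^\gamma(1+e^\gamma)}\qquad\text{if }|u|>\eta.
\end{equation}
The symmetric bounds hold for $A_2$.

\emph{Upper bound on $C$.} There are three cases.
\begin{itemize}
\item If $|u|,|v|\le\eta$, then~\eqref{eq:deriv} and~\eqref{eq:Asmall} give $|C-c\hat\xi\hat\zeta|\le(e^{4\gamma}-1)c|\hat\xi\hat\zeta|\le6\gamma(A_1+A_2)/r$.
\item If $|u|>\eta$ and $|v|\le\kappa$, then~\eqref{eq:Abig} gives $|C|\le\kappa e^\gamma W\le6\gamma A_1/r$. The same holds with the two variables exchanged.
\item Otherwise $|u|,|v|>\kappa$, and~\eqref{eq:rect} gives $|C|\le\xi_*^\lambda\zeta_*^\mu$.
\end{itemize}
In the last two cases $\hat\xi\hat\zeta=0$. Thus, in all cases,
\begin{equation}\label{eq:C}
C\le c\,\hat\xi\hat\zeta+6\gamma(A_1+A_2)/r+\xi_*^\lambda\zeta_*^\mu.
\end{equation}

\emph{Taking expectations.} The definition of $\rho$ and~\eqref{eq:Asmall} give
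\[
c\operatorname{Cov}(\hat\xi,\hat\zeta)\le\tfrac12\rho c\,\E[\hat\xi^2+\hat\zeta^2]\le\rho e^{3\gamma}\,\E[A_1+A_2]/r.
\]
The numbers $l_1=|\E\hat\xi|$ and $l_2=|\E\hat\zeta|$ are at most $2\eta$. Apply~\eqref{eq:rect} to a rectangle in $[-T,T]^2$ with a corner at $(t_1,t_2)$ and side lengths $l_1,l_2$. This gives
\[
c\,l_1l_2\le e^{8\gamma}\big(\phi(t_1)l_1\big)^\lambda\big(\phi(t_2)l_2\big)^\mu\le2(\E\xi_*)^\lambda(\E\zeta_*)^\mu,
\]
where the last step uses $\E\xi=\E\zeta=0$. The mean of the last term in~\eqref{eq:C} is bounded by~\eqref{eq:hc}. Since $\rho e^{3\gamma}+6\gamma\le r$, we obtain
\begin{equation}\label{eq:three}
\E[C-A_1-A_2]\le3(\E\xi_*)^\lambda(\E\zeta_*)^\mu.
\end{equation}

\emph{Comparison with entropy.} The function $\omega_p(\xi)=h(p)+\xi h'(p)-h(p+\xi)$ is convex and vanishes at $0$ together with its derivative. Its second derivative is $1/((p+\xi)(1-p-\xi))$. Since $\Phi(w)Q(w)\le\sqrt{\pi/2}\,\phi(w)$, at $|u|=\kappa$ we have
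\[
\omega_p(\xi)\ge\frac{\xi^2}{\sqrt{2\pi}\,e^\gamma\phi(t_1)}\ge\frac{\kappa|\xi|}{\sqrt{2\pi}\,e^{2\gamma}}\ge\frac{\kappa|\xi|}{3}.
\]
By convexity, $\omega_p(\xi)\ge\kappa|\xi|/3$ also holds for $|u|>\kappa$. Therefore $\E\xi_*\le(3/\kappa)(h(\E F)-\E h(F))$, and similarly for $\zeta_*$. Substituting in~\eqref{eq:three} completes the proof.
\end{IEEEproof}

Let $\E_d$ denote expectation under $\cH_1$ with delay $d$.

\begin{lemma}[Averaging over the delay]\label{lem:avg}
Let $F$ be a function of finitely many $\x[n]$, and $G$ a function of finitely many $\y[n]$, both with values in $[\Phi(-T),\Phi(T)]$. For any set $\cD$ of $\Delta$ integers,
\begin{equation}
\frac1\Delta\sum_{d\in\cD}\E_d[FG]\le\Gamma(\E F,\E G)+27\kappa^{-2}\,\Delta^{1-\lambda-\mu}\,h(\E F)^\lambda h(\E G)^\mu.
\end{equation}
\end{lemma}
\begin{IEEEproof}
Let $F_n=\E[F\mid\x[i],\,i\le n]$ and $\mathsf e_n=h(F_{n-1})-\E[h(F_n)\mid\x[i],\,i<n]\ge0$. Define $G_n$ and $\mathsf e_n'$ in the same way from $G$ and $\{\y[i]\}$. None of these functions depends on $d$. By telescoping, $\sum_n\E\mathsf e_n\le h(\E F)$ and $\sum_n\E\mathsf e'_n\le h(\E G)$.

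Fix $d$, and apply Lemma~\ref{lem:one} to the pair $(\x[n],\y[n+d])$, conditionally on all earlier pairs. Then average, using~\eqref{eq:hc} for several pairs:
\[
\E_d\Gamma(F_n,G_{n+d})-\E_d\Gamma(F_{n-1},G_{n+d-1})\le27\kappa^{-2}\,\E_d\big[\mathsf e_n^\lambda(\mathsf e'_{n+d})^\mu\big]\le27\kappa^{-2}(\E\mathsf e_n)^\lambda(\E\mathsf e'_{n+d})^\mu.
\]
The left sides sum over $n$ to $\E_d\Gamma(F,G)-\Gamma(\E F,\E G)$, and $\Gamma(F,G)\ge FG$. Young's convolution inequality on $\mathbb Z$, with exponents $1/\lambda$, $1/\mu$ and $1/(2-\lambda-\mu)$, gives
\[
\sum_{d\in\cD}\sum_n(\E\mathsf e_n)^\lambda(\E\mathsf e'_{n+d})^\mu\le\Delta^{2-\lambda-\mu}\Big(\sum_n\E\mathsf e_n\Big)^\lambda\Big(\sum_n\E\mathsf e'_n\Big)^\mu.
\]
Dividing by $\Delta$ proves the claim.
\end{IEEEproof}

\begin{proposition}[Converse]\label{prop:conv}
Let $0<\epsilon\le1-\alpha$, $p=\epsilon2^{-k}$, $0<\omega\le\min\{p,\alpha,0.1\}$, and $\beta(q)\triangleq1-\Gamma(p,q)/p$. For any $N$ and any set of $\Delta$ delays, every $k$-bit scheme with $\PFA\le\alpha$ under $P_\x\otimes P_\y$ satisfies
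\begin{equation}\label{eq:conv}
\frac1\Delta\sum_d\PMD(d)\ge(1-\epsilon)\,\beta\Big(\frac{\alpha}{1-\epsilon}\Big)-\frac{c_0\ln^3(e/\omega)}{(r-\rho)^4(1-r)^2}\cdot\frac{\alpha^\mu}{p^{1-\lambda}\Delta^{\lambda+\mu-1}}-2^{k+2}\omega,
\end{equation}
where $c_0$ is an absolute constant.
\end{proposition}
\begin{IEEEproof}
Let $F_m$ be the probability of sending $m$ given the encoder's block. Let $\psi_m$ be the probability of deciding $\cH_1$ given $m$ and the decoder's samples. Samples $\y[n]$ that are not paired with the block under any delay can be averaged out, so we may assume that $\psi_m$ depends on finitely many samples. With $p_m=\E F_m$ and $\alpha_m=\E\psi_m$, the FA constraint reads $\sum_mp_m\alpha_m\le\alpha$. We keep only the messages with $p_m\ge p$, whose total probability is at least $1-\epsilon$.

Apply Lemma~\ref{lem:avg} to $F=\omega+(1-2\omega)F_m$ and $G=\omega+(1-2\omega)\psi_m$, with $T=Q^{-1}(\omega)$, so that $1\le T^2\le2\ln(1/\omega)$. We have $F_m\psi_m\le FG+2\omega$ and, by concavity,
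\[
\Gamma(\E F,\E G)\le\Gamma(p_m,\alpha_m)+2\omega\le p_m\big(1-\beta(\alpha_m)\big)+2\omega.
\]
Also $h(t)\le t\ln(e/\omega)$ for $t\ge\omega$. The contribution of message $m$ to the left side of~\eqref{eq:conv} is $p_m-\Delta^{-1}\sum_d\E_d[F_m\psi_m]$, which is therefore at least
\[
p_m\beta(\alpha_m)-27\kappa^{-2}\Delta^{1-\lambda-\mu}\ln^2(e/\omega)\,(2p_m)^\lambda(\alpha_m+\omega)^\mu-4\omega.
\]
Now sum over the retained messages. The function $\beta$ is convex, nonincreasing and nonnegative, so Jensen's inequality gives the first term of~\eqref{eq:conv}. For the second term, use $p_m^\lambda\le p^{\lambda-1}p_m$ and $\sum_mp_m(\alpha_m+\omega)^\mu\le(2\alpha)^\mu$, and substitute $\kappa=(r-\rho)^2(1-r)/(400T)$.
\end{IEEEproof}

\subsection{Proof of Theorem~\ref{thm}}
Fix a strict pair, and take $r=\rho+1/k$, $\epsilon=1/k$ and $\omega=2^{-k^2}$ in Proposition~\ref{prop:conv}. By symmetry, $\beta(q)=\Prob(V\le Q^{-1}(q)\mid U>u)$, where $u=Q^{-1}(p)=\sqrt{2k\ln2}+o(1)$. Given $U>u$, we have $U\le u+k^{-1/4}$ with probability at least $1-e^{-uk^{-1/4}}$, which tends to $1$. Moreover, $Q^{-1}(\alpha/(1-\epsilon))=Q^{-1}(\alpha)+o(1)=O(\sqrt k)$. Hence every scheme in Proposition~\ref{prop:conv} satisfies
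\begin{equation}\label{eq:asym}
\max_d\PMD(d)\ge(1-o(1))\,Q(w_k+o(1))-2^{-k[\mu(a+\delta)-(1-\lambda)(1+\delta)]+o(k)}.
\end{equation}

\subsubsection*{Part 1, achievability}
Proposition~\ref{prop:comb} covers the second term of the maximum in~\eqref{eq:E}. For the first, suppose that $a<\rho^2-(\delta-\nu)^+$. Choose $R$ and $\chi$ in Proposition~\ref{prop:block} with $a+(\delta-\chi)^+<\rho^2$. Since $|\cL|=2^{k(\delta-\chi)^++o(k)}$,
\begin{equation}\label{eq:z}
z^2=2k\ln2\,\big(a+(\delta-\chi)^++o(1)\big),
\end{equation}
and~\eqref{eq:block} decays exponentially.

\subsubsection*{Part 1, converse}
Guessing at random gives $\PMD^*\le1-\alpha$, so we need only the lower bound. If $\delta\le\nu$, the hypothesis $a>\cE(\bar s)$ means that
\begin{equation}\label{eq:both}
a>\rho^2\quad\text{and}\quad a+\delta>\bar s(1+\delta).
\end{equation}
The first inequality gives $w_k\to-\infty$. By the second, the bracket in~\eqref{eq:asym} is positive for some strict pair. Thus $\max_d\PMD(d)\to1$.

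Now let $\delta>\nu$. The set $\cD$ contains $n_0=\lfloor\Delta/(2N)\rfloor$ intervals $\cD_j$ of $N$ delays each, whose left ends are spaced $2N$ apart. The windows $\mathcal W_j=\cD_j+\{0,\dots,N-1\}$ are disjoint. In the notation of the proof of Proposition~\ref{prop:conv}, put $\psi_{m,j}=\E[\psi_m\mid\y[n],\,n\in\mathcal W_j]$. The functions $\psi_{m,j}-\alpha_m$ are projections of $\psi_m$ onto mutually orthogonal subspaces, so $\sum_j\operatorname{Var}\psi_{m,j}\le\operatorname{Var}\psi_m\le\alpha_m$. Some $j$ therefore has $\sum_mp_m\operatorname{Var}\psi_{m,j}\le\alpha/n_0$.

Keep the encoder, and let a new decoder decide $\cH_1$ when $\psi_{m,j}-\alpha_m>1/k$. By Chebyshev's inequality, its FA probability under $P_\x\otimes P_\y$ is at most $k^2\alpha/n_0$. For $d\in\cD_j$, the decoder's samples outside $\mathcal W_j$ are jointly independent of the message $\sm$ and the samples inside $\mathcal W_j$. Hence
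\[
\E_d[\psi_{\sm,j}-\alpha_\sm]\ge1-\PMD(d)-\alpha,
\]
and the new MD probability is at most $\PMD(d)+\alpha+1/k$. On the delay set $\cD_j$, the new scheme has delay exponent $\nu$ and meets an FA level of exponent $a+\delta-\nu$. Since $a>\cE(\bar s)$, these exponents satisfy~\eqref{eq:both}. So its largest MD probability tends to $1$, and $\max_d\PMD(d)\ge1-\alpha-o(1)$.

\subsubsection*{Part 2}
Here $\cE(s^*)=\cE(\bar s)=\rho^2$, so part~1 gives~\eqref{eq:roc} unless $a=\rho^2$. If $a=\rho^2$, the bracket in~\eqref{eq:asym} is positive for some strict pair, which gives the lower bound. For the upper bound, use Proposition~\ref{prop:block} with $\delta<\chi<\nu-1/R$ and $\varrho=\rho-O(1/k)$. Then $\cL=\{0\}$ for large $k$, and $z=Q^{-1}(\alpha)+o(1)$ because $\alpha\to0$.

\subsubsection*{Part 3}
Both $Q(w_k)$ and $Q(w_k+o(1))$ have the exponent in~\eqref{eq:mdexp}. The pair in the hypothesis may be taken strict, and the last term of~\eqref{eq:asym} is then negligible. The matching upper bound follows from~\eqref{eq:block} and~\eqref{eq:z}, since $\delta\le\nu$ allows $(\delta-\chi)^+$ to be arbitrarily small.\hfill$\blacksquare$

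\section{Examples}
In the first two examples $N=2^k$, as in~\cite{WL}.

\emph{Gaussian signal.} In the model of~\cite{WL}, $s^*=\bar s=\rho^2=\sigma_{\mathsf s}^4/((\sigma_{\mathsf s}^2+\sigma_1^2)(\sigma_{\mathsf s}^2+\sigma_2^2))$. Normalize $\y$ to unit variance. To meet the level $\alpha$ under $P_\x\otimes P_\y$, the MID needs $\tau\ge\sqrt{2(a+\delta)k\ln2}-o(\sqrt k)$, whereas its aligned sample concentrates at $\rho\sqrt{2k\ln2}$. Since $H(w)\ge wH(1)$ here, \eqref{eq:exact} shows that the MID is asymptotically no better than guessing once $a>\rho^2-\delta$. The optimal threshold is $\rho^2-(\delta-1)^+$. Moreover, for every $0<\delta<1$, \eqref{eq:roc} gives the value of the Neyman--Pearson problem~\eqref{eq:NP} up to $o(1)$.

\emph{Rare events.} Let $\x$ be the indicator of an event of probability $10^{-4}$. Suppose that Sensor~2 registers every event and also has independent false triggers, so that $\Prob(\y=1)=10^{-2}$. Then $\rho^2=1/101$, and we claim that $s^*=1/2$. Let $c=\Prob(\y=0\mid\x=0)=100/101$, and regard $\frac12D(\tilde P_\x\|P_\x)-D(\tilde P_\y\|P_\y)$ as a function of $w=\tilde P_\x(0)$. Its second derivative has the sign of $\frac12(1-cw)-c(1-w)$, so it is first concave and then convex. It vanishes at $w=0$, and it vanishes with its derivative at $w=1-10^{-4}$, which lies in the convex part. It is therefore nonnegative, and the equality at $w=0$ proves the claim. Theorem~\ref{thm} gives
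\[
\cE(s^*)=\begin{cases}(1-\delta)/2,&0\le\delta\le99/101,\\ 1/101,&99/101\le\delta\le1,\\ 102/101-\delta,&\delta\ge1.\end{cases}
\]
At $\delta=1/2$ the optimal exponent is $1/4$, while $s^*-\delta=0$ and $\rho^2=1/101$. For this source, a delay window that fits inside the block can reduce the optimal exponent by a factor of more than $50$.

\emph{An irregular law.} Let $\x$ be uniform on $[0,1]$, and let $\y$ equal $\x$ or an erasure symbol, each with probability $1/2$. Then $s^*=\rho^2=1/2$. For $d_m=0$, sending the first $k$ binary digits of $\x[0]$ gives $\PFA\le2^{-k}$ under $P_\x\otimes P_\y$, with $\PMD=1/2$. Thus $\bar s$ cannot in general be replaced by $s^*$ in the converse.

\section{Concluding Remarks}
We extended the exact analysis of the MID to arbitrary memoryless sources. For regular sources with $0<\rho<1$ and exponentially long blocks, we found the optimal FA exponent of $k$-bit detection with an unknown delay. One of two extremum encoders attains it, depending on whether the gain from atypical samples outweighs the cost of searching for them. We obtained the limiting receiver operating characteristic and the MD exponent only under the additional hypotheses of Theorem~\ref{thm}. Their values for general sources with narrower delay windows remain open, as do the design of schemes that do not depend on $P$ and a converse for the continuous-time model of~\cite{W}.

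\end{document}
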